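# Moving Path Following on a Racetrack Is Undecidable for a Constant-Speed Vehicle in Three Dimensions Once the Target May Be Slightly Faster

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three dimensional Moving Path Following (MPF) law of Jain, Sousa and Aguiar assumes that the path is carried more slowly than the vehicle flies. We show that no algorithmically checkable necessary and sufficient condition can replace this assumption. Our path is one fixed racetrack, translated by a target with a known periodic velocity. The vehicle has constant speed and bounded turn rate, and it must converge to the path and keep advancing along it. This is always possible when the target is slower than the vehicle. If the target may be faster by any fixed fraction, however small, solvability is undecidable, even for nearly constant target velocities with arbitrarily small acceleration. In fact, no algorithm separates instances that have an exact periodic solution, made locally input-to-state stable by feedback, from instances in which every advancing motion has a positive residual error. On solvable instances, the time needed per lap has no computable bound.

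## I. Introduction

### A. Motivation

A fixed-wing aircraft that holds its airspeed can follow a path attached to a moving target only by steering. Jain, Sousa and Aguiar [1] give a geometric steering law for this task. Their one assumption relating the vehicle to the target is

$$v_w>\|\dot{\mathbf p}_t+\boldsymbol\omega_{TI}\times\mathbf p_d\|,\tag{1}$$

which says that the vehicle is faster than the point of the path it is following. They leave the feasibility of a given path and target motion to a planning stage.

Condition (1) is not necessary. If the target briefly outruns the vehicle along a straight part of the path, the vehicle can slip back along that part and recover later. Since the target motion is known in advance, one would like an exact feasibility test in place of (1). We prove that none exists, even for arbitrarily small violations of (1).

### B. Related Work

MPF laws for fixed-wing aircraft were developed in [2], [3], [1], and robust laws for vehicles that can stop in [4]. Xue and Yong [5] treat uncertain Dubins vehicles on stationary paths. These works give sufficient conditions for a particular controller to succeed. We know of no earlier hardness result for MPF.

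Complexity results in control are surveyed in [6]. Motion planning is computationally hard among moving obstacles [7], and among fixed obstacles under a curvature bound [8]. Undecidability is known for specially designed mechanical systems [9], for planar billiards [10], and for Lyapunov stability of polynomial vector fields [11]. These constructions build the program into the obstacles or the dynamics. Here there are no obstacles, and the dynamics and the path are fixed in advance.

The closest work in technique is that of Kurganskyy, Potapov and Sancho-Caparrini [12], who simulate counter machines by one dimensional piecewise nonlinear maps. We take from that line of work the idea of testing an integer while a copy is kept in the fractional part. Coding counters by prime powers is due to Minsky [13]. Filtering binary choices between two walls comes from ruler folding [14]. On a circular arc, one of our maneuvers reduces to the bicycle equation, whose flow is known to consist of Möbius maps [15], [16].

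### C. Contributions

We use the constant-speed model of [1], with a racetrack whose leg length is any positive rational multiple of its radius. The target translates periodically without rotating. The virtual point is required to advance without bound, as it does in the steady state of [1]. For every $\varepsilon>0$, we obtain the following for targets of speed at most $(1+\varepsilon)v_w$.

1. Solvability with bounded turn rate is undecidable. Under (1), the problem is always solvable.
2. Undecidability persists if local Input-to-State Stability (ISS) is also demanded, or if only an arbitrarily small ultimate error is demanded.
3. The best achievable lap time on solvable instances has no computable bound. For target speeds at most $\mu<v_w$, it is at most $L/(v_w-\mu)$, where $L$ is the path length.

These statements apply to all controllers, including those that use the whole future target motion. The main new step is to show that small target maneuvers force the vehicle's position along the path to evolve by programmable piecewise rational maps, in suitable coordinates.

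Section II states the problem. Section III constructs the maneuvers and proves the main theorem. Section IV draws the consequences, and Section V concludes.

*Definitions and Notations.* The inertial basis is $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The real algebraic numbers are denoted by $\mathbb A$, and $\Lambda=\{\log c:c\in\mathbb A,\ c>0\}$. The set $\Lambda$ is a dense $\mathbb Q$-vector subspace of $\mathbb R$, and $x\in\Lambda$ if and only if $\tanh x\in\mathbb A$. A *window* is a compact interval, possibly a point, with endpoints in $\Lambda$. Maps are identified with their graphs, so a union of maps is a relation.

## II. MPF Problem Formulation

### A. Vehicle and Path Kinematics

Choose units in which the vehicle speed and the radius of the racetrack are both 1. The vehicle obeys

$$\dot{\mathbf p}=\mathbf w+\boldsymbol\eta,\qquad \|\mathbf w\|=1,$$

where $\mathbf w$ is the heading and $\boldsymbol\eta$ is a measurable wind. The two angular rates used as inputs in [1] determine $\dot{\mathbf w}$, and we call $\|\dot{\mathbf w}\|$ the turn rate. The target position $\mathbf p_t$ has a Lipschitz periodic velocity $\mathbf u$.

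Fix a rational $\ell>0$ and put $L=2\ell+2\pi$. The racetrack consists of two segments of length $\ell$ joined by two unit semicircles. Its $L$-periodic arc length parametrization satisfies

$$\mathbf p_d(s)=\begin{cases}(s,0,0),&-\ell\le s\le0,\\ (\sin s,\,1-\cos s,\,0),&0\le s\le\pi,\\ (\pi-s,\,2,\,0),&\pi\le s\le\pi+\ell.\end{cases}$$

The unit tangent $\mathbf f(s)$ is horizontal and 1-Lipschitz. For $j\in\mathbb Z$, we call $[-\ell,0]+jL$ a *lower leg* and $[\pi,\pi+\ell]+jL$ an *upper leg*. The *abscissa* of $s$ is $\mathbf p_d(s)\cdot\mathbf e_1$.

### B. MPF Position Error and Exact Motions

A *motion* is a vehicle trajectory with Lipschitz heading, together with a continuous virtual point $s(t)$. Its position error is

$$\tilde{\mathbf p}=\mathbf p-\mathbf p_t-\mathbf p_d(s).$$

A motion is *exact* if $\boldsymbol\eta\equiv0$ and $\tilde{\mathbf p}\equiv0$. In that case $s$ is continuously differentiable, and

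$$\mathbf w=\mathbf u+\dot s\,\mathbf f(s),\qquad \|\mathbf u+\dot s\,\mathbf f(s)\|=1.\tag{2}$$

**Problem 1 (MPF with progress).** Given $\mathbf u$, find a wind-free motion on $[0,\infty)$ with bounded turn rate such that $\tilde{\mathbf p}(t)\to0$ and $s(t)\to+\infty$.

## III. Limits of 3D Moving Path Following

### A. Slow Targets

**Property 1.** Let a wind-free trajectory $\mathbf p^*$ have turn rate at most $\Omega>0$ and satisfy $\limsup_{t\to\infty}\|\mathbf p^*(t)\|/t<1$. From any initial position and heading, some wind-free trajectory with turn rate at most $\Omega$ coincides with $\mathbf p^*$ after a finite time.

*Proof.* Any heading can be exchanged for any other, at the same position, in time at most $(4\pi+2)/\Omega$. To do so, use two left turns joined by a segment, in a plane containing both headings. Make such an exchange before and after a straight flight to $\mathbf p^*(t)$. The vehicle reaches that point with the required heading, and its spare time before $t$ tends to infinity with $t$. Spare time of at least $2\pi/\Omega$ can be spent on one circle. ∎

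**Property 2.** If $\|\mathbf u\|\le\mu<1$, then Problem 1 is solvable from every initial state, with $\dot s\ge1-\mu$.

*Proof.* The positive root of (2) is

$$\dot s=-\mathbf u\cdot\mathbf f+\sqrt{1-\|\mathbf u\|^2+(\mathbf u\cdot\mathbf f)^2}.$$

The right side is bounded and Lipschitz in $(t,s)$. It therefore defines an exact motion with bounded turn rate, and $\dot s=\|\mathbf w-\mathbf u\|\ge1-\mu$. Apply Property 1. ∎

*Remark 1.* Property 2 does not use Theorem 1 of [1], whose region of attraction cannot always be taken arbitrarily large. Consider a straight path moving sideways at speed $\mu$, and a vehicle far behind it with zero attitude error. As the distance grows, the commanded heading becomes perpendicular to the steady-state heading. The closing speed then tends to $\sqrt{1-\mu^2}-\mu$, which is negative for $\mu>1/\sqrt2$.

### B. Target Maneuvers

Fix $\varepsilon\in(0,1]$. A *pulse of area* $b$ is a rational function $\lambda$ with coefficients in $\mathbb A$, on an interval $[0,T]$ with $T$ a positive integer, such that

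$$\lambda(0)=\lambda(T)=0,\quad \lambda>0\text{ on }(0,T),\quad \lambda,|\dot\lambda|\le\varepsilon/20,\quad \int_0^T\lambda=b.$$

Pulses exist for every positive $b\in\Lambda+\mathbb Q+\mathbb Q\pi$. Indeed, $b=\int_0^1\phi$, where $\phi$ is a rational linear combination of $1$, $1/(1+t^2)$ and $(c-1)/(1+(c-1)t)$ for some positive $c\in\mathbb A$. Choose a polynomial $Q$ over $\mathbb A$ that agrees with $\phi$ at 0 and 1 and has $|\dot Q-\dot\phi|\le b/2$. Then $|\phi-Q|\le b\,t(1-t)$, so

$$\lambda_0=\phi-Q+6t(1-t)\int_0^1Q$$

is positive on $(0,1)$ and has integral $b$. Take $\lambda(t)=\lambda_0(t/T)/T$ with $T$ large.

**Definition 1.** For $\alpha\in\{0,\pm\pi/3\}$, put $\mathbf d_\alpha=(\cos\alpha,\sin\alpha,0)$. The three *maneuvers* are as follows.

| Maneuver | Target velocity $\mathbf u$ | Area of $\lambda$ |
|---|---|---|
| Slide$(b)$ | $\mathbf e_3-\operatorname{sgn}(b)\lambda\mathbf e_1$ | $\lvert b\rvert$ |
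| Fork$(\alpha,b)$ | $\sqrt{1-\lambda^2}\,\mathbf e_3-\operatorname{sgn}(b)\lambda\mathbf d_\alpha$ | $\lvert b\rvert/(2\cos\alpha)$ |
| Run$(b)$ | $\sqrt{1-\lambda^2}\,\mathbf e_3$ | $b$ |

A *word* is a finite sequence of maneuvers. Maneuvers with $b=0$ are omitted.

Every word has a finite algebraic description. Its velocity is continuous and satisfies

$$\|\mathbf u-\mathbf e_3\|\le\varepsilon,\qquad\|\dot{\mathbf u}\|\le\varepsilon.\tag{3}$$

**Property 3.** The exact motions during a maneuver are precisely the following.

- In Slide$(b)$, the virtual point stays on one leg and its abscissa changes by $b$. If this is impossible from the initial point, there is no exact motion.
- In Fork$(\alpha,b)$, either $s$ is constant, or it solves $\dot s=2\operatorname{sgn}(b)\lambda\,\mathbf d_\alpha\cdot\mathbf f(s)$ throughout.
- In Run$(b)$, either $\dot s=\lambda$ throughout or $\dot s=-\lambda$ throughout.

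All have turn rate at most $\varepsilon$, and all begin and end with $\mathbf w=\mathbf e_3$.

*Proof.* In a slide, the third component of $\mathbf w$ is 1. Hence $\mathbf w=\mathbf e_3$ and $\dot s\,\mathbf f=\operatorname{sgn}(b)\lambda\mathbf e_1$.

In a run, (2) reads $\dot s^2=\lambda^2$, and continuity fixes the sign.

In a fork, (2) reads $\dot s\,(\dot s-2\operatorname{sgn}(b)\lambda\,\mathbf d_\alpha\cdot\mathbf f)=0$. On a maximal interval where $\dot s\ne0$, the stated differential equation holds. By uniqueness, its solution cannot reach a zero of $\mathbf d_\alpha\cdot\mathbf f$. Since $\dot s$ is continuous, the interval can end only where $\lambda=0$.

Finally, differentiating $\mathbf w=\mathbf u+\dot s\,\mathbf f$ gives $\|\dot{\mathbf w}\|\le4|\dot\lambda|+8\lambda^2\le\varepsilon$ in every case. ∎

Thus exact motions of consecutive maneuvers can be joined whenever their values of $s$ match. The *converse* of a word is obtained by reversing its order and negating $b$ in every slide and fork. Taking the converse exchanges the initial and final values of $s$ of the exact motions.

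### C. Maps Imposed on the Virtual Point

**Definition 2.** A word *realizes* a relation $R$ on $[-\ell,0]$ if every exact motion of the word begins and ends on one and the same leg, and $R$ is the set of pairs (initial $s$, final $s$) of the exact motions that begin in $[-\ell,0]$.

Concatenating words composes their relations. For a window $[a,b]\subsetneq[-\ell,0]$, the slides by $-b$, $b-a-\ell$ and $a+\ell$ realize $\mathrm{id}_{[a,b]}$. Call this word Filter$[a,b]$.

Fix $\rho\in\Lambda$ with $0<\rho<\min(\ell,1)/100$, and put $K=[-41\rho,-40\rho]$.

**Property 4.** For windows $S,I\subset K$ and $m\in\{10\rho,20\rho\}$, some word Copy$(S,I,m)$ realizes

$$\mathrm{id}_S\cup\{(x,x+m):x\in I\}.$$

It acts in the same way on abscissae of upper legs.

*Proof.* Use the sequence

$$\text{Filter}\,K,\ \ \text{Fork}(0,-m),\ \ \text{Filter}[\min I-m,\max S],\ \ \text{Fork}(0,2m),\ \ \text{Filter}[\min S,\max I+m].$$

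During the forks the point stays on its leg, with abscissa in $[-61\rho,0]$. The candidate outcomes from $x\in K$ are therefore $x$, $x+m$, $x-m$ and $x+2m$. The last filter excludes the last two. The outcome $x$ passes the filters exactly when $x\in S$, and $x+m$ passes them exactly when $x\in I$. ∎

Nonlinear maps arise when the point enters a bend under one fork and returns under another. Define

$$\chi_\alpha(s)=\int_0^s\frac{\cos\alpha}{\mathbf d_\alpha\cdot\mathbf f(r)}\,dr,\qquad-\ell\le s\le\tfrac1{10}.$$

Within this range, the moving branch of Fork$(\alpha,b)$ adds $b$ to $\chi_\alpha(s)$. For $s\le0$ we have $\chi_\alpha(s)=s$. On $[0,\frac1{10}]$ we have

$$1/\chi_\alpha'(s)=\cos s+\tan\alpha\sin s\in[0.8,1.2].$$

Hence $g_{\alpha\beta}=\chi_\beta\circ\chi_\alpha^{-1}$ is increasing on $[0,\rho]$, with values in $[0,2\rho]$.

A primitive of $\sec(s-\alpha)$ is $2\operatorname{artanh}\tan\frac{s-\alpha}2$. For distinct $s,\theta\in[0,\frac1{10}]$, the subtraction formula for $\tanh$ gives

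$$\coth\frac{\chi_\alpha(s)-\chi_\alpha(\theta)}{2\cos\alpha}=\cos(\theta-\alpha)\cot\frac{s-\theta}2-\sin(\theta-\alpha).\tag{4}$$

Taking $\theta=0$ shows that, on this interval, $\chi_\alpha(s)\in\Lambda$ if and only if $\tan(s/2)\in\mathbb A$. In particular, $g_{\alpha\beta}$ maps windows to windows.

**Definition 3.** An *elementary map* is a map $h(x)=g_{\alpha\beta}(x+a)+b$ on a window $I$, where $a,b\in\Lambda$ and $I+a\subset[0,\rho]$. An *admissible map* is a finite composition of elementary maps whose domain and successive images are windows of length at most $\rho/4$.

Taking $\alpha=\beta$ gives all translations by elements of $\Lambda$ on such windows.

**Property 5.** If $h$ is elementary on $I$, and $S$, $I$ and $h(I)$ are windows in $K$, then some word realizes $\mathrm{id}_S\cup h$.

*Proof.* Put $b_1=a-10\rho$ and $b_2=-b-20\rho$. The hypotheses give $b_1\in[30\rho,32\rho]$ and $b_2\in[20\rho,23\rho]$. Use

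$$\text{Copy}(S,I,10\rho),\quad\text{Fork}(\alpha,b_1),\quad\text{Fork}(\beta,-b_2),\quad\text{converse of Copy}(S,h(I),20\rho).$$

The positions after the two displayed forks are as follows.

| Forks in which the point moves | From $x\in S$ | From $x+10\rho$, with $x\in I$ |
|---|---|---|
| neither | $x$ | $x+10\rho$ |
| first only | $x+b_1$ | $\chi_\alpha^{-1}(x+a)\in[0,\frac1{10}]$ |
| second only | $x-b_2$ | $x+10\rho-b_2$ |
| both | $x+b_1-b_2$ | $h(x)+20\rho$ |

The final word admits only $S\cup(h(I)+20\rho)$. Every point of that set is within $\rho$ of $x$ or of $x+20\rho$. Since $b_1-b_2\in[7\rho,12\rho]$, only the entries $x$ and $h(x)+20\rho$ survive. They are sent to $x$ and $h(x)$, respectively.

The reflection that exchanges the two legs changes only the signs of $\alpha$ and $\beta$. A motion that starts on an upper leg therefore stays within $\frac1{10}$ of it during the forks. If it survives, it ends on that leg. ∎

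Put $K_0=[-41\rho,\,-41\rho+\rho/4]$.

**Property 6.** Every finite union of admissible maps with domains and images in $K_0$ is realized by a word.

*Proof.* Put $K_1=K_0+\rho/3$ and $K_2=K_0+2\rho/3$. Let $S$ be the convex hull of $K_0\cup K_1$. Then $S$ and $K_2$ are disjoint windows in $K$.

Let $h$ be one of the maps. Adjust the additive constants in its elementary factors so that all intermediate images lie in $K_2$ and the composition is $h+\rho/3$. Apply Property 5 to each factor in turn, with this $S$. After the first factor, points of $S$ must stay fixed and points of $K_2$ must take the next factor. The resulting word realizes $\mathrm{id}_S\cup(h+\rho/3)$.

Concatenate these words over all the maps $h$. Their domains lie in $K_0$ and their shifted images lie in $K_1$, so a point can take at most one of them. Finish with Filter $K_1$, which excludes points that took none, and Slide$(-\rho/3)$. ∎

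We now identify enough admissible maps to do arithmetic. Near $x=0$, use the coordinate $N=\coth x$, with $N=\pm\infty$ standing for $x=0$.

**Property 7.** Each of the maps

$$N\mapsto aN+b\quad(a,b\in\mathbb A,\ a>0),\qquad N\mapsto N+1/N$$

is admissible on all windows in a sufficiently small neighborhood of $x=0$.

*Proof.* For $0<\theta<\rho/2$ with $\tan\theta\in\mathbb A$, the map

$$h(x)=g_{\alpha\beta}(x+\chi_\alpha(\theta))-\chi_\beta(\theta)$$

fixes 0 and is elementary near 0. Exchanging $\alpha$ and $\beta$ gives its inverse. Every element of the group $\mathcal G$ generated by these germs is therefore admissible near 0. Eliminating the cotangent from (4) gives

$$\coth\frac{h(x)}{2\cos\beta}=\frac{\cos(\theta-\beta)\coth\frac{x}{2\cos\alpha}+\sin(\beta-\alpha)}{\cos(\theta-\alpha)}.\tag{5}$$

For $(\alpha,\beta)=(-\pi/3,\pi/3)$, this is an affine map of $N$ with algebraic coefficients. Its multiplier and finite fixed point are

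$$\frac{1+\sqrt3\tan\theta}{1-\sqrt3\tan\theta}\qquad\text{and}\qquad-\frac1{2\sin\theta}.$$

These multipliers include all algebraic numbers in some interval $(1,1+c)$. Their integer powers give every positive algebraic multiplier. Two such maps with different $\theta$ have different fixed points, so their commutator is a nonzero algebraic translation of $N$. Conjugating and inverting it gives all algebraic translations. Hence $\mathcal G$ contains all the stated affine maps.

For $(\alpha,\beta)=(\pi/3,0)$, equation (5) says that $\coth(h(x)/2)$ is one of these affine functions of $\coth x$. Precomposing with its inverse shows that $x\mapsto2x$ belongs to $\mathcal G$. Since $2\coth2x=N+1/N$, the last map belongs to $\mathcal G$ as well. ∎

### D. Main Result

A *counter machine* has finitely many states and finitely many nonnegative integer counters. Each nonhalting state either increments a counter, or tests a counter and decrements it if it is nonzero. The next state is determined by the current state and the test. The input is placed in the first counter, and the others start at zero. Such machines can carry out any algorithm [13].

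We use an accepting state $q_+$ and a rejecting state $q_-$. Without loss of generality, the initial state $q_0$ is nonhalting and is never re-entered, and all counters are zero on acceptance.

**Theorem 1 (MPF simulates computation).** Fix a rational $\ell>0$, a number $\varepsilon\in(0,1]$ and a counter machine $M$. There are two words $U,V$ such that, for every $n\ge0$, the periodic velocity $\mathbf u_n$ obtained by repeating $UV^n$ satisfies (3) and has the following properties.

1. If $M$ accepts $n$, there is an exact motion with periodic heading, turn rate at most $\varepsilon$, and $s(t+T^*)=s(t)+L$ for some $T^*>0$. It can be joined in finite time from every initial state under the same turn rate bound. A time-varying feedback makes it locally exponentially stable, and locally ISS with respect to wind and angular rate errors.
2. If $M$ rejects $n$, then for every $\Omega>0$ there is $\delta>0$ such that every motion with turn rate at most $\Omega$, $\|\boldsymbol\eta\|\le\delta$ and $s\to+\infty$ satisfies $\limsup_{t\to\infty}\|\tilde{\mathbf p}(t)\|>\delta$.
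3. If $M$ has not halted on $n$ after $\tau\ge1$ steps, every solution of Problem 1 satisfies $\liminf_{t\to\infty}s(t)/t\le L/\tau$.
4. For a fixed $s_0$ independent of $n$, an exact motion on $[0,\infty)$ with $s(0)=s_0$ exists if and only if $M$ does not reject $n$.

*Proof.*

*Step 1: Encoding.* Assign distinct primes $p_i$ to the counters, with $p_1=2$, and let $P=\prod p_i$. Counter values $c_i$ will be coded by the integer $\nu=N_1\prod p_i^{c_i}$, where $N_1$ is coprime to $P$. One machine step has the form

$$(q,\nu)\mapsto(q',a\nu),\qquad a\in\{1,p_i,1/p_i\},$$

where $q'$ and $a$ depend only on $q$ and $\nu\bmod P$.

Introduce an auxiliary label $q^*$ for each nonhalting state $q$. Give every state and every auxiliary label its own *cell*, a nondegenerate window in $K_0$, with all cells disjoint. If the cell of $q$ has center $z_q$, write

$$\langle q,N\rangle=z_q+\operatorname{arcoth}N.$$

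Choose an integer $N_0\ge2$ so large that these points lie in their cells for $|N|\ge N_0$, and that the maps $N+1/N$, $N\pm P$ and $2N$ are admissible on that range. This is possible by Property 7.

For every nonhalting $q$, sign $\sigma=\pm1$ and integer $k$ with $N_0\le k<N_0+P$, consider the maps

$$\begin{aligned}
&\text{(a)}&\langle q,N\rangle&\mapsto\langle q^*,N+1/N\rangle,&&|N|\ge N_1,\\
&\text{(b)}&\langle q^*,N\rangle&\mapsto\langle q^*,N-\sigma P\rangle,&&\sigma N\ge N_0+P,\\
&\text{(c)}&\langle q^*,N\rangle&\mapsto\langle q',-a/(N-\sigma k)\rangle,&&k\le\sigma N\le k+1/N_1,\\
&\text{(d)}&\langle q_+,\sigma N_1\rangle&\mapsto\langle q_0,N_1\rangle.
\end{aligned}$$

The domains of (a) and (b) include the cell center. In (c), the pair $(q',a)$ is the one determined by $q$ and $k\bmod P$.

To see that (c) is admissible, translate the offset $x=\operatorname{arcoth}N$ by $-\sigma\operatorname{arcoth}k\in\Lambda$. This replaces $N$ by

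$$N'=\frac{1-k^2}{N-\sigma k}-\sigma k.$$

Then apply the increasing affine map $N'\mapsto a(N'+\sigma k)/(k^2-1)$. The translated domain shrinks to $x=0$ as $N_1\to\infty$, and only finitely many affine maps are involved. By Property 7, we can fix $N_1\ge PN_0$, coprime to $P$, for which all the maps (c) are admissible. Their images lie in the stated cells because $aN_1\ge N_0$.

By Property 6, some word $A$ realizes the union of (a)–(d).

*Step 2: Simulation.* Start at $\langle q,\sigma\nu\rangle$, with $q$ nonhalting and $\nu$ a code, and repeat $A$. At each repetition exactly one map applies.

First, (a) gives $N=\sigma(\nu+1/\nu)$. Then (b) applies until $N=\sigma(k+1/\nu)$, where $N_0\le k<N_0+P$ and $k\equiv\nu\pmod P$. Finally, (c) gives $\langle q',-\sigma a\nu\rangle$.

Thus every exact motion follows the computation of $M$, up to an irrelevant sign, and such a motion exists as long as the computation continues. No map applies in the cell of $q_-$.

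*Step 3: Laps and input.* Put $x_0=\langle q_0,N_1\rangle$. Let $B$ be the word

$$\text{Filter}\,K_0,\quad\text{Run}(L/2+5\rho),\quad\text{Run}(L/2+5\rho),\quad\text{converse of Copy}(K_0,\{x_0\},10\rho).$$

The runs change $s$ by $0$ or $\pm(L+10\rho)$. They therefore change the abscissa by $0$ or $\pm10\rho$. The last word admits only abscissae in $K_0\cup\{x_0+10\rho\}$. Hence $B$ allows every leg point with abscissa in $K_0$ to end where it began. Its only other outcomes start at abscissa $x_0$, and change $s$ by $+L$ from a lower leg or by $-L$ from an upper leg. Call the former a *lap*.

By Property 6, some word $V$ realizes $\langle q_0,N\rangle\mapsto\langle q_0,2N\rangle$ for $|N|\ge N_1$, together with the identity on all other cells. Set $U=AB$, and let $T\ge1$ be the duration of $UV^n$.

Since $\pi/2$ lies on no leg, we obtain the following fact.

> (∗) An exact motion with $s(0)\le\pi/2\le s(T)$ makes a lap in its first period, and $s(T)=\langle q_0,2^nN_1\rangle+L$.

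From then on, Step 2 forces the motion to simulate $M$ on input $n$, using at least one period per step. Another lap requires a return to $x_0$, which happens only through (d), after acceptance. If $M$ rejects, the motion cannot be continued for all time.

Taking $s_0=\langle q_+,N_1\rangle$ starts the same simulation after one period. It continues forever if $M$ never halts, and it repeats if $M$ accepts. This proves statement 4.

*Step 4: Accepted inputs.* Start at $\langle q_0,2^nN_1\rangle$, follow the computation, and take the lap after (d). After a whole number of periods, $s$ has increased by exactly $L$. Repeating gives an exact motion $(\mathbf p^*,\mathbf w^*,s^*)$ with turn rate at most $\varepsilon$. Its heading is periodic and nonconstant, so its mean velocity has norm less than 1. Property 1 shows that it can be joined from every state.

For stabilization, take $s=s^*(t)$, so that $\tilde{\mathbf p}=\mathbf p-\mathbf p^*$. Write $\mathbf w=(\boldsymbol\xi,\sqrt{1-\|\boldsymbol\xi\|^2})$ with $\boldsymbol\xi\in\mathbb R^2$. Near $\mathbf w^*$, the angular rates assign $\dot{\boldsymbol\xi}$ freely. With $\mathbf z=\boldsymbol\xi-\boldsymbol\xi^*$ and a new input $\mathbf v$, the linearized error system is

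$$\dot{\tilde{\mathbf p}}=(\mathbf z,\,-\boldsymbol\kappa(t)\cdot\mathbf z),\qquad\dot{\mathbf z}=\mathbf v,\qquad\boldsymbol\kappa=\frac{\boldsymbol\xi^*}{\sqrt{1-\|\boldsymbol\xi^*\|^2}}.$$

An adjoint solution whose $\mathbf z$-component vanishes identically has a constant $\tilde{\mathbf p}$-component $(\mathbf c,c_3)$ with $\mathbf c=c_3\boldsymbol\kappa(t)$ for all $t$. Since $\boldsymbol\kappa(0)=0$ and $\boldsymbol\kappa\ne0$ inside a run, this solution is zero. The system is therefore controllable on $[0,T^*]$. By periodicity, its controllability Gramians over intervals of length $2T^*$ are uniformly bounded and uniformly positive definite.

Under this Gramian condition, a bounded linear feedback gives uniform exponential stability [17, Ch. 14]. The nonlinear remainder is $O(\|\mathbf z\|^2)$, uniformly in time. Exponential stability of the linearization then gives local exponential stability, and local ISS under additive disturbances [18, Thms. 4.13, 4.14 and Lemma 9.2]. Wind and angular rate errors enter as such disturbances. This proves statement 1.

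*Step 5: Approximate motions.* Consider motions with a common turn rate bound, and integers $k_j$, such that the error and wind of the $j$th motion tend to zero uniformly on $[k_jT,\infty)$ as $j\to\infty$. Shift time by $k_jT$, which leaves $\mathbf u_n$ unchanged.

By the Arzelà–Ascoli theorem, the headings and the relative positions $\mathbf p-\mathbf p_t$ converge locally uniformly along a subsequence. The limit obeys the wind-free kinematics and lies on the racetrack. The map $\mathbf p_d$ induces a homeomorphism of $\mathbb R/L\mathbb Z$ onto the racetrack. After subtracting multiples of $L$, the virtual points therefore converge locally uniformly as well. The limit is an exact motion on $[0,\infty)$.

Suppose statement 2 fails for some $\Omega$. For each $j$, take a counterexample with $\delta=1/j$. Since $s_j\to+\infty$, we can choose $k_j$ so that the error is at most $2/j$ after $k_jT$ and

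$$s_j(k_jT)<\pi/2+m_jL\le s_j((k_j+1)T)$$

for some integer $m_j$. Along a subsequence, the limit is an exact motion on $[0,\infty)$ to which (∗) applies. This is impossible when $M$ rejects $n$.

For statement 3, take a solution of Problem 1. For large $m$, let $k_m$ be the least $k$ with $s((k+1)T)\ge\pi/2+mL$. Suppose that $k_{m+1}-k_m$ takes some value $d<\tau$ infinitely often. The same limit procedure gives an exact motion with

$$s(0)\le\pi/2\le s(T),\qquad s((d+1)T)\ge\pi/2+L.$$

By (∗), it makes a second lap within $d$ periods of the first. This contradicts Step 3. Hence $k_{m+1}-k_m\ge\tau$ for all large $m$. Since $s(k_mT)<\pi/2+mL$, we obtain $\liminf s(t)/t\le L/(\tau T)\le L/\tau$. ∎

## IV. Consequences for MPF Design

**Corollary 1.** For every rational $\ell>0$ and every $\varepsilon\in(0,1]$, there is a computable sequence of periodic target velocities $\mathbf u_n$ satisfying (3) with the following properties.

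1. No algorithm decides whether Problem 1 is solvable for $\mathbf u_n$. This remains true if one prescribes the initial state, prescribes a turn rate limit $\Omega\ge\varepsilon$, or demands a locally ISS feedback. It also remains true if, at some fixed turn rate bound, one demands only progress with arbitrarily small ultimate error.
2. There is no computable $\Theta:\mathbb N\to\mathbb N_{>0}$ such that every solvable instance has a solution with $\liminf s(t)/t\ge L/\Theta(n)$.
3. The set of $n$ for which the vehicle can stay on the path forever from $s_0$ is not recursively enumerable. Hence every sound class of algorithmically checkable certificates for this property misses some instance that has it.

*Proof.* Use the standard recursively inseparable pair. Let $M$ accept $n$ if the $n$th program returns 0 on input $n$, and reject $n$ if it returns 1. In all other cases $M$ runs forever. A program that always returns 0 or 1 cannot return 1 on all accepted inputs and 0 on all rejected inputs, because it would err on its own index. In particular, neither set is decidable.

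By Theorem 1, each version of the problem in item 1 is solvable on accepted inputs and unsolvable on rejected inputs. This proves item 1.

If $\Theta$ existed, statement 3 of the theorem would bound the running time of $M$ on accepted inputs by $\Theta(n)+1$. Acceptance would then be decidable.

Finally, the set in item 3 is the complement of the rejected set, which is recursively enumerable and undecidable. ∎

*Remark 2.* The progress requirement cannot be dropped from statement 2 of Theorem 1. The center of any auxiliary cell is fixed by (b), $B$ and $V$, so every instance has an exact motion that makes no net progress. Statement 4 requires no progress, but fixes the initial point.

*Remark 3.* The construction depends on the speed being prescribed. A vehicle free to choose its speed in $[1-\varepsilon,1]$ can solve every instance above. It follows the motion of Remark 2, except that it takes $\dot s=\lambda L/(L+10\rho)$ in both runs, and so completes one lap per period.

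## V. Conclusion

For a constant-speed vehicle that must advance along a periodically translating racetrack in three dimensions, the speed bound of [1] is a sharp threshold. Below it, the problem is always solvable and the lap time has an explicit bound. Any fixed allowance above it makes solvability undecidable and removes every computable bound on the lap time. Better sufficient conditions than (1) remain possible, but no decidable one can also be necessary.

The proof uses both a straight leg and a circular bend, so it does not cover the circle and lemniscate simulated in [1]. It also concerns vanishing or arbitrarily small error, and makes no claim about a fixed positive tolerance.
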